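\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the mean-variance frontier formula under non-Markovian regime-switching with random horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Liu and Wu on mean-variance portfolio selection with non-Markovian regime-switching and a random exit time. As in their work, the market parameters and the exit density are bounded, the interest rate is nonnegative, the volatility is uniformly non-degenerate, and the conditional probability of staying until the final date is bounded away from zero. The stochastic Riccati equation and the auxiliary backward equation are both solved by quotients of conditional expectations of one wealth process, obtained by orthogonal projection. No quadratic BSDE theory, change of measure or dynamic programming is used, and no admissibility check is needed. One of the original assumptions is dropped. One constant in the original statement has to be corrected, as we show by an example.

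\bigskip\noindent
{\bf Key words:} Mean-variance portfolio selection, random time horizon, stochastic Riccati equation, orthogonal projection

\bigskip\noindent
{\bf MSC(2020) Subject Classification:} 91G10, 93E20, 60H10
\end{abstract}

\section{Introduction}

An investor who prescribes the mean of final wealth and minimizes its variance faces the problem of Markowitz \cite{Mar}. Zhou and Li \cite{ZL} treated the continuous-time version by linear-quadratic (LQ) control. Lim and Zhou \cite{LZ} showed that, for random market parameters, the solution is governed by a nonlinear backward stochastic differential equation (BSDE), the stochastic Riccati equation (SRE). Shen et al.\ \cite{SWZ} let the parameters depend on the whole past of a Brownian motion and a Markov chain. Yu \cite{Yu} and Lv et al.\ \cite{LWY} allowed an uncertain exit time.

Chen, Liu and Wu \cite{CLW} combined the last two features. Their main result, \cite[Theorem 6.1]{CLW}, expresses the efficient portfolios and the efficient frontier through the SRE and an auxiliary linear BSDE. They solve the SRE by truncation, using existence and comparison theorems for quadratic BSDEs with jumps. The auxiliary equation is handled by BMO martingales and two changes of measure. They then prove that the feedback portfolio is admissible and apply Lagrange duality.

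There are three other established routes to an SRE. The first is approximation, as in Kohlmann and Tang \cite{KT} and recently Huang et al.\ \cite{HSWZ}. The second builds the conditional value process, shows that it is a semimartingale and identifies its drift. It was followed by \v{C}ern\'y and Kallsen \cite{CK} and Jeanblanc et al.\ \cite{JMSS} for quadratic hedging, and by Zhang et al.\ \cite{ZDM} and Ding et al.\ \cite{DWXZ} for LQ control with Poisson jumps. The third, used in a Brownian filtration by Tang \cite{Tang} and Sun et al.\ \cite{SXY}, divides the adjoint process $Y$ by the optimal state $X$. Its difficulty is to prove that $X$ is invertible, which can fail when the state jumps \cite[Example 1.2]{DWXZ}. These works allow more general dynamics or constraints than we do.

In this paper, we show that the third route becomes elementary in the model of \cite{CLW}. Two one-line estimates give $X^2+Y^2\le CXY$. Since wealth is continuous, this turns the backward equation for $Y$ into a \emph{forward linear equation with bounded coefficients}. Hence $Y$ is a stochastic exponential, and neither $Y$ nor $X$ can vanish (Lemma \ref{positive}). After that, the product rule gives both backward equations, their uniqueness and the feedback law. The optimal portfolio is admissible by construction. We use no result of \cite{CLW} or \cite{SWZ}, and no existence or comparison theorem for BSDEs, not even for Lipschitz ones.

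Several ingredients are borrowed. The quotient $Y/X$ is taken from \cite{Tang,SXY}. The description of the frontier by two projections is that of Hansen and Richard \cite{HR}; see also Fontana and Schweizer \cite{FS}. For a fixed horizon, $X$ is the hedging num\'eraire of Gouri\'eroux et al.\ \cite{GLP}, its positivity goes back to Delbaen and Schachermayer \cite{DS}, and formula \eqref{gformula} corresponds to the mean value process of quadratic hedging \cite{CK}. What we add is the argument of Lemma \ref{positive} and the short derivation of the whole theorem from it.

Under Assumptions \ref{market} and \ref{exit}, which are weaker than those of \cite{CLW}, we prove all the assertions of the main theorem, with one necessary change. The constant $\Delta$ in the arXiv version of \cite{CLW} lacks a term produced by simultaneous jumps of the two backward equations. The correct constant is \eqref{Delta}, and Example \ref{counter} shows that the frontier formula is false without this term.

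Section 2 sets up the model and Section 3 treats feasibility. Section 4 solves the two backward equations, Section 5 the unconstrained problem, and Section 6 the mean-variance problem. Section 7 concludes.

\section{Problem Formulation}

Fix $T>0$. A complete probability space $(\Omega,\mathcal A,\mathbf P)$ carries an $n$-dimensional Brownian motion $W$ and an independent Markov chain $\alpha$ with states $e_1,\dots,e_N$, generator $(q_{ij})$ and a given initial state. Let $(\mathcal F_t)$ be their augmented filtration and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The number $\Phi_j$ of jumps into $e_j$ has the bounded intensity $\nu_j(t)=\sum_{i\ne j}q_{ij}\mathbf 1_{\{\alpha(t-)=e_i\}}$. Put $\tilde\Phi_j=\Phi_j-\int_0^\cdot\nu_j\,\dd t$.

We take c\`adl\`ag versions throughout, write $y_-$ for left limits, and let $C$ denote positive constants. The space $\mathcal S^2$ consists of the adapted c\`adl\`ag $y$ with $\E\sup_t y(t)^2<\infty$, and $L^2$ of the predictable $Z$ with $\E\int_0^T|Z|^2\dd t<\infty$. An \emph{It\^o process} has the form
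\[
\dd y=b\,\dd t+Z\cdot\dd W+K\cdot\dd\tilde\Phi,\qquad
\int_0^T\Big(|b|+|Z|^2+\sum_j\nu_jK_j^2\Big)\dd t<\infty\quad\text{a.s.},
\]
with predictable drift $b$, Brownian coefficient $Z$ and jump coefficient $K$. These are unique, where statements about $K_j$ are meant $\nu_j\,\dd t\,\dd\mathbf P$-a.e. A predictable relation holds in this sense if and only if it holds a.s.\ at all jump times of $\Phi_j$, and at those times $K_j=y-y_-$. In particular, if $y$ takes values in a fixed interval, so does $y_-+K_j$.

Besides It\^o's formula, we use three standard facts.
\begin{itemize}
\item[(F1)] Every square integrable martingale is an It\^o process with $b=0$, $Z\in L^2$ and $\E\int_0^T\sum_j\nu_jK_j^2\dd t<\infty$; see \cite{Ell,Don}.
\item[(F2)] Up to a local martingale, a product $yy'$ of It\^o processes is the time integral of the drift
\[
yb'+y'b+Z\cdot Z'+\sum_j\nu_jK_jK_j' .
\]
A local martingale dominated by an integrable variable is a martingale. This applies when $y,y'\in\mathcal S^2$ and the drift is $\dd t\,\dd\mathbf P$-integrable.
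\item[(F3)] For an It\^o process $L$, the equation $\dd y=y_-\dd L$ with $y(0)\in\R$ has the unique solution $y(0)\mathcal E(L)$. The exponential $\mathcal E(L)$ is positive if all jumps of $L$ exceed $-1$ \cite[Theorem I.4.61]{JS}. If $L$ has bounded coefficients, then $\mathcal E(L)\in\mathcal S^2$ by the inequalities of Doob and Gronwall.
\end{itemize}

The market has a bond $S(t)=\exp\int_0^tr\,\dd s$ and $n$ stocks, with excess return vector $B$ and $n\times n$ volatility matrix $\sigma$.

\begin{assumption}\label{market}
The processes $r,B,\sigma$ are bounded and predictable, $r\ge0$, and $\sigma\sigma^{\rm T}\ge\delta I$ for a constant $\delta>0$.
\end{assumption}

A portfolio $\pi$, the vector of amounts held in the stocks, is admissible if $\pi\in L^2$. Put $\theta=\sigma^{-1}B$ and $u=\sigma^{\rm T}\pi$. Then $\theta$ is bounded, admissibility means $u\in L^2$, and wealth satisfies
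\begin{equation}\label{wealth}
\dd x=(rx+\theta\cdot u)\,\dd t+u\cdot\dd W .
\end{equation}
Let $\cW\subset\mathcal S^2$ be the space of solutions with $u\in L^2$ and $x(0)\in\R$, and $\cW_0$ the subspace where $x(0)=0$.

The investor leaves at $\tau\wedge T$, where $\tau>0$ is $\mathcal A$-measurable. Put $F(t)=\mathbf P(\tau\le t|\mathcal F_t)$ and $G=1-F(T)$.

\begin{assumption}\label{exit}
There is a bounded predictable $f\ge0$ such that $F-\int_0^\cdot f\,\dd t$ is a martingale, and $G\ge\varepsilon$ for a constant $\varepsilon>0$.
\end{assumption}

Both assumptions are in force from now on. In \cite{CLW} the martingale part of $F$ must also have bounded quadratic variation; we do not need this.

For $v,w\in\mathcal S^2$ define
\[
\ip vw_t=\E_t\Big[\int_t^Tfvw\,\dd s+Gv(T)w(T)\Big],\qquad
\ip vw=\ip vw_0,\qquad \|v\|^2=\ip vv .
\]
If $v,w$ are continuous, then $\ip vw=\E[(vw)(\tau\wedge T)]$. Indeed, for $s<t$ and $\zeta=(vw)(s)$,
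\[
\E[\zeta\mathbf 1_{\{s<\tau\le t\}}]=\E[\zeta(F(t)-F(s))]=\E\Big[\zeta\int_s^tf\Big].
\]
Sum over a partition of $[0,T]$, let the mesh tend to zero by dominated convergence, and add $\E[(vw)(T)\mathbf 1_{\{\tau>T\}}]=\E[G(vw)(T)]$.

Thus $\|1\|=1$, and the mean-variance problem with initial wealth $x_0\in\R$ and target $z\in\R$ is
\begin{equation}\label{MV}
\begin{cases}
\text{minimize }\ {\rm Var}\,x(\tau\wedge T)=\|x-z\|^2,\\
\text{subject to }\ x\in\cW,\quad x(0)=x_0,\quad \ip x1=z .
\end{cases}
\end{equation}
Its optimal portfolio is called efficient. We shall need only one a priori estimate, which is classical.

\begin{lemma}\label{energy}
Let $y\in\mathcal S^2$ be an It\^o process with $yb\ge-C|y|(|y|+|Z|)$, and put $k=2C+2C^2$. For every stopping time $\rho\le T$,
\[
y(\rho)^2+\frac12\E_\rho\int_\rho^T|Z|^2\dd t\le e^{kT}\,\E_\rho[y(T)^2].
\]
\end{lemma}
\begin{proof}
The drift of $e^{kt}y^2$ is at least $e^{kt}(ky^2+2yb+|Z|^2)\ge\frac12|Z|^2$. Stop the local martingale part, take conditional expectations, and remove the stopping by dominated and monotone convergence.
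\end{proof}

\section{Feasibility}

Since $G\ge\varepsilon$, Lemma \ref{energy} gives
\begin{equation}\label{coercive}
x(t)^2+\E_t\int_t^T|u|^2\dd s\le C\ip xx_t,\qquad x\in\cW .
\end{equation}
Conversely, $x\in\cW_0$ equals $S\int_0^\cdot S^{-1}u\cdot(\theta\,\dd t+\dd W)$, so $\|x\|^2\le C\,\E\int_0^T|u|^2\dd t$. Hence $(\cW_0,\|\cdot\|)$ is a Hilbert space isomorphic to $L^2$, and each $v\in\mathcal S^2$ has a unique orthogonal projection on it. Let $X$ be $S$ minus its projection, and let $V$ be the projection of $1$. Then
\begin{equation}\label{XV}
X\in\cW,\quad X(0)=1,\quad X\perp\cW_0;\qquad V\in\cW_0,\quad V-1\perp\cW_0 .
\end{equation}

Define the \emph{adjoint} of $v\in\mathcal S^2$ by $y(t)=2\ip vS_t/S(t)$. The process $Sy+2\int_0^\cdot fvS\,\dd t$ is a square integrable martingale. So $y\in\mathcal S^2$, and (F1) gives
\begin{equation}\label{adjoint}
\dd y=-(ry+2fv)\,\dd t+Z\cdot\dd W+K\cdot\dd\tilde\Phi,\qquad y(T)=2Gv(T),
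\end{equation}
with $Z\in L^2$. Whenever It\^o processes $x,y$ satisfy \eqref{wealth} and \eqref{adjoint},
\begin{equation}\label{drift}
\text{the drift of $xy$ is }\ -2fxv+u\cdot(\theta y+Z).
\end{equation}

\begin{lemma}\label{orth}
A process $v\in\mathcal S^2$ is orthogonal to $\cW_0$ if and only if its adjoint satisfies $Z=-\theta y$. In that case
\begin{equation}\label{pair}
x(t)y(t)=2\ip xv_t\qquad\text{for all }x\in\cW,\ t\in[0,T].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{drift} and (F2), $2\ip xv_t=x(t)y(t)+\E_t\int_t^Tu\cdot(\theta y+Z)\,\dd s$. If $v\perp\cW_0$, take $t=0$, $x(0)=0$ and $u=\theta y+Z$ to get $Z=-\theta y$. The converse and \eqref{pair} follow from the same identity.
\end{proof}

Let $2\psi$ be the adjoint of $1$, and $\xi$ the Brownian coefficient of $\psi$. Thus $\psi$ has drift $-(r\psi+f)$ and terminal value $G$, as in \cite[Proposition 3.1]{CLW}.

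\begin{proposition}\label{feasible}
Problem \eqref{MV} is feasible for every $z$ if and only if $V\ne0$, and this is equivalent to
\begin{equation}\label{gamma}
\E\int_0^T|\psi B+\sigma\xi|^2\dd t>0 .
\end{equation}
\end{proposition}
\begin{proof}
The wealth processes starting from $x_0$ are $x=x_0X+w$ with $w\in\cW_0$. By \eqref{XV},
\begin{equation}\label{moments}
\ip x1=x_0\ip X1+\ip wV,\qquad \|x\|^2=x_0^2\|X\|^2+\|w\|^2 .
\end{equation}
This gives the first claim. By Lemma \ref{orth} with $v=1$, we have $V=0$ if and only if $\theta\psi+\xi=0$. Multiply by $\sigma$.
\end{proof}

\section{Related Stochastic Riccati Equation}

The two backward equations of \cite{CLW} are the SRE
\begin{equation}\label{SRE}
\dd p=-\Big[2f+2rp-\frac{|p\theta+\Lambda|^2}{p}\Big]\dd t+\Lambda\cdot\dd W+\hat\Lambda\cdot\dd\tilde\Phi,\qquad p(T)=2G,
\end{equation}
and the auxiliary equation
\begin{equation}\label{aux}
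\begin{aligned}
\dd g={}&\Big[rg+\frac{2f}{p}(g-1)+\theta\cdot\eta-\frac1p\sum_j\nu_j\hat\Lambda_j\hat\eta_j\Big]\dd t\\
&+\eta\cdot\dd W+\hat\eta\cdot\dd\tilde\Phi,\qquad g(T)=1 .
\end{aligned}
\end{equation}
Let $Y$ be the adjoint of $X$. The following lemma is the key step.

\begin{lemma}\label{positive}
There is a constant $C$ such that, almost surely, $X>0$ and $C^{-1}\le Y/X\le C$ on $[0,T]$.
\end{lemma}
\begin{proof}
By \eqref{pair}, $X(t)Y(t)=2\ip XX_t$. So \eqref{coercive} and the Cauchy--Schwarz inequality $\ip XS_t^2\le\ip SS_t\ip XX_t$ give, respectively,
\[
X^2\le CXY,\qquad Y^2\le CXY .
\]
By right-continuity these hold for all $t$ simultaneously. Thus $X$ and $Y$ have the same zeros, and $C^{-1}\le Y/X\le C$ elsewhere. Since $X$ is continuous, the same is true with $Y_-$ in place of $Y$. In particular, the jump coefficient of $Y$ satisfies $|K_j|\le C^2|Y_-|$.

With the convention $0/0=0$, equation \eqref{adjoint} and Lemma \ref{orth} now read
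\begin{equation}\label{exp}
\dd Y=Y_-\dd L,\qquad
\dd L=-\Big(r+\frac{2fX}{Y_-}\Big)\dd t-\theta\cdot\dd W+\frac{K}{Y_-}\cdot\dd\tilde\Phi .
\end{equation}
The coefficients of $L$ are bounded. A jump of $L$ equals $Y/Y_--1>-1$ where $X\ne0$, and $0$ where $X=0$. As $X(0)=1$, we have $Y(0)>0$. By (F3), $Y$ is positive, and therefore so is $X$.
\end{proof}

\begin{theorem}\label{riccati}
Under Assumptions \ref{market} and \ref{exit}, $p=Y/X$ is the unique solution of \eqref{SRE} among It\^o processes lying between two positive constants. Moreover, $\hat\Lambda$ is bounded, $\hat\Lambda_j/p_-\ge-1+\epsilon$ for some $\epsilon>0$, and the stochastic integrals of $\Lambda,\Lambda/p_-$ against $W$ and of $\hat\Lambda,\hat\Lambda/p_-$ against $\tilde\Phi$ are BMO martingales.
\end{theorem}
\begin{proof}
\emph{Existence.} By Lemma \ref{positive}, $p$ is an It\^o process with values in $[C^{-1},C]$, and $p(T)=2G$. Call its coefficients $b,\Lambda,\hat\Lambda$, and put
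\[
a=\theta+\Lambda/p_- .
\]
The Brownian coefficient of $Y=pX$ is $-\theta pX$, so that of $X$ is $-aX$. By \eqref{wealth} and the product rule,
\begin{equation}\label{pX}
\dd(pX)=X\big[(b+rp-p|a|^2)\,\dd t-p\theta\cdot\dd W+\hat\Lambda\cdot\dd\tilde\Phi\big].
\end{equation}
By \eqref{adjoint}, the drift is also $-(rp+2f)X$. Hence $b=-2f-2rp+p|a|^2$, which is \eqref{SRE}.

\emph{Uniqueness.} Let $(p',\Lambda',\hat\Lambda')$ be another solution and $a'=\theta+\Lambda'/p'_-$. Let $X'>0$ be the stochastic exponential that solves \eqref{wealth} with $u=-a'X'$ and $X'(0)=1$. The computation \eqref{pX} shows that $Y'=p'X'$ satisfies
\begin{equation}\label{Yprime}
\dd Y'=Y'_-\Big[-\Big(r+\frac{2f}{p'}\Big)\dd t-\theta\cdot\dd W+\frac{\hat\Lambda'}{p'_-}\cdot\dd\tilde\Phi\Big].
\end{equation}
The coefficients are bounded, so $Y'$ and $X'$ belong to $\mathcal S^2$. Also, \eqref{Yprime} is \eqref{adjoint} with $v=X'$ and $Z=-\theta Y'$. By \eqref{drift}, both $X'Y$ and $XY'$ have drift $-2fXX'$. Their difference $XX'(p-p')$ is thus a martingale, and it vanishes at $T$. Hence $p=p'$, and the coefficients agree too.

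\emph{Bounds.} The claims on $\hat\Lambda$ follow from $C^{-1}\le p_-+\hat\Lambda_j\le C$ and the boundedness of $\nu_j$. Since $b\ge-Cp$, Lemma \ref{energy} gives $\E_\rho\int_\rho^T|\Lambda|^2\dd t\le C$ for all stopping times $\rho\le T$. This is the BMO property for $\Lambda$ and $\Lambda/p_-$.
\end{proof}

The BMO statements are included to recover \cite[Theorem 4.2]{CLW}; they are not used below.

\begin{theorem}\label{auxiliary}
Under Assumptions \ref{market} and \ref{exit}, the unique solution of \eqref{aux} in $\mathcal S^2$ is
\begin{equation}\label{gformula}
g(t)=\frac{2\ip X1_t}{Y(t)}=\frac{S(t)\ip X1_t}{\ip XS_t}.
\end{equation}
We have $0<g\le1$, $\eta\in L^2$, and $\hat\eta$ is bounded. If $r>0$ a.e., then $g<1$ on $[0,T)$.
\end{theorem}
\begin{proof}
Let $g$ be any It\^o process, with coefficients $b,\eta,\hat\eta$. By \eqref{Yprime} for $Y$, the drift of $Yg$ is
\[
Y\Big[b-\Big(r+\frac{2f}p\Big)g-\theta\cdot\eta+\frac1p\sum_j\nu_j\hat\Lambda_j\hat\eta_j\Big].
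\]
So \eqref{aux} says exactly that $Yg$ has drift $-2fX$ and terminal value $2GX(T)$. For $g\in\mathcal S^2$, this is equivalent to \eqref{gformula} by (F2).

Formula \eqref{gformula} does define an It\^o process, by (F1), Lemma \ref{positive} and It\^o's formula. Since $X>0$ and $S$ is nondecreasing, for $t\le s\le T$ we have
\[
\ip X1_t\ge\E_t[GX(T)],\qquad
\ip XS_t-S(t)\ip X1_t\ge\E_t\big[GX(T)(S(T)-S(s))\big].
\]
A martingale with positive terminal value never vanishes, so the bounds on $g$ follow. Hence $g\in\mathcal S^2$ and $\hat\eta$ is bounded. Finally $|b|\le C(1+|\eta|)$, and Lemma \ref{energy} applied to $1+g$ gives $\eta\in L^2$.
\end{proof}

\section{Solution to the Unconstrained Problem}

For a multiplier $\lambda\in\R$ put $c=z-\lambda$. The Lagrangian of \eqref{MV} is
\[
\|x-z\|^2+2\lambda(\ip x1-z)=\|x-c\|^2-\lambda^2 .
\]

\begin{theorem}\label{unconstrained}
Let Assumptions \ref{market} and \ref{exit} hold, and let $x_0,c\in\R$. The unique minimizer of $\|x-c\|$ over $x\in\cW$ with $x(0)=x_0$ is $x=x_0X+cV$. Its portfolio is
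\begin{equation}\label{feedback}
\pi=-(\sigma^{\rm T})^{-1}\Big[\Big(\theta+\frac{\Lambda}{p_-}\Big)(x-cg_-)-c\eta\Big],
\end{equation}
and $x$ is the only solution of the wealth equation from $x_0$ under this feedback. The minimum is given by
\begin{equation}\label{value}
\|x-c\|^2=\tfrac12p(0)\big(x_0-cg(0)\big)^2+c^2\Delta,
\end{equation}
where
\begin{equation}\label{Delta}
\Delta=\E\int_0^T\Big[f(1-g)^2+\frac12\sum_j\nu_j\big(p_-+\hat\Lambda_j\big)\hat\eta_j^2\Big]\dd t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{XV}, $v=x-c=x_0X+c(V-1)$ is orthogonal to $\cW_0$, so $x$ is the unique minimizer. Let $y$ be the adjoint of $v$. Apply \eqref{pair} to $v$ and to $X$, and use \eqref{gformula}:
\[
Xy=2\ip Xv_t=2\ip Xx_t-2c\ip X1_t=Y(x-cg).
\]
Hence
\begin{equation}\label{decouple}
y=ph,\qquad\text{where } h=x-cg=v+c(1-g).
\end{equation}
Comparing Brownian coefficients gives $-\theta ph=\Lambda h+p(u-c\eta)$, which is \eqref{feedback}. The difference of two solutions under this feedback solves a homogeneous linear equation from $0$, so it vanishes by (F3).

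By \eqref{decouple}, the jump coefficient of $y$ is $K_j=\hat\Lambda_jh_--c(p_-+\hat\Lambda_j)\hat\eta_j$. Compute the drift of $yg$ from \eqref{adjoint} and \eqref{aux}. The terms $ryg$, $y\theta\cdot\eta$ and $h\sum_j\nu_j\hat\Lambda_j\hat\eta_j$ each occur twice, with opposite signs. What remains is
\begin{align*}
&-2fvg+2fh(g-1)-c\sum_j\nu_j(p_-+\hat\Lambda_j)\hat\eta_j^2\\
&\qquad=-2fv-c\Big[2f(1-g)^2+\sum_j\nu_j(p_-+\hat\Lambda_j)\hat\eta_j^2\Big].
\end{align*}
Taking expectations by (F2), we get $2\ip1v=y(0)g(0)-2c\Delta$. Also $2\ip xv=x_0y(0)$ by \eqref{pair}. Therefore
\[
2\|v\|^2=2\ip xv-2c\ip1v=y(0)h(0)+2c^2\Delta,
\]
which is \eqref{value}. Finally, $\Delta\ge0$ because $p_-+\hat\Lambda_j>0$.
\end{proof}

\section{Efficient frontier}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let Assumptions \ref{market} and \ref{exit} and condition \eqref{gamma} hold. Let $p,g$ be the solutions of \eqref{SRE} and \eqref{aux}, and define $\Delta$ by \eqref{Delta}. Then
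\begin{equation}\label{strict}
\tfrac12p(0)g(0)^2+\Delta-1<0 .
\end{equation}
For every $z\in\R$, problem \eqref{MV} has the unique efficient portfolio
\begin{equation}\label{efficient}
\pi^*=-(\sigma^{\rm T})^{-1}\Big[\Big(\theta+\frac{\Lambda}{p_-}\Big)\big(x^*+(\lambda^*-z)g_-\big)+(\lambda^*-z)\eta\Big],
\end{equation}
where $x^*$ is its wealth process and
\begin{equation}\label{multiplier}
\lambda^*-z=\frac{2z-p(0)g(0)x_0}{p(0)g(0)^2+2\Delta-2}.
\end{equation}
The efficient frontier is
\begin{equation}\label{frontier}
\begin{aligned}
{\rm Var}\,x^*(\tau\wedge T)={}&\frac{2\Delta+p(0)g(0)^2}{2-2\Delta-p(0)g(0)^2}
\Big(z-\frac{p(0)g(0)}{2\Delta+p(0)g(0)^2}\,x_0\Big)^2\\
&+\frac{p(0)\Delta}{2\Delta+p(0)g(0)^2}\,x_0^2 .
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Put $D=\frac12p(0)g(0)^2+\Delta>0$ and $m=\frac12p(0)g(0)x_0$. Formula \eqref{value} with initial wealth $0$ and $c=1$ gives
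\[
D=\|V-1\|^2=1-\|V\|^2 .
\]
Since $V\ne0$ by Proposition \ref{feasible}, this proves \eqref{strict}.

By \eqref{pair} and \eqref{gformula}, $\|X\|^2=\frac12p(0)$ and $x_0\ip X1=m$. So \eqref{moments} reduces \eqref{MV} to minimizing $\frac12p(0)x_0^2+\|w\|^2-z^2$ over $w\in\cW_0$ with $\ip wV=z-m$. By the Cauchy--Schwarz inequality, the unique minimizer is $w=cV$ with $c=(z-m)/(1-D)$. Setting $\lambda^*=z-c$ gives \eqref{multiplier}, and \eqref{feedback} becomes \eqref{efficient}. The minimal variance is
\begin{equation}\label{variance}
\frac{p(0)x_0^2}2+\frac{(z-m)^2}{1-D}-z^2
=\frac D{1-D}\Big(z-\frac mD\Big)^2+\frac{p(0)\Delta}{2D}\,x_0^2,
\end{equation}
which is \eqref{frontier}.
\end{proof}

\begin{corollary}[minimum variance and mutual funds]
Under the hypotheses of Theorem \ref{main}, the smallest variance is $p(0)\Delta x_0^2/(2D)$. It is attained at $z_{\min}=m/D$, where $\lambda^*=0$. Let $\pi^*_{\min}$ and $\pi_1^*$ be efficient for $z_{\min}$ and some $z_1>z_{\min}$. Then the efficient portfolios with $z\ge z_{\min}$ are exactly $(1-\beta)\pi^*_{\min}+\beta\pi_1^*$, $\beta\ge0$.
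\end{corollary}
\begin{proof}
Use \eqref{variance} and the fact that $x^*=x_0X+\frac{z-m}{1-D}V$ is affine in $z$.
\end{proof}

\begin{remark}
We have read the statements of \cite{CLW} with c\`adl\`ag paths for $p$ and $g$, with the transposes dictated by the wealth equation, and with $\hat\Lambda$ for the misprinted $\hat\eta$ in their Theorem 4.2(ii). The one change of substance is \eqref{Delta}. Their constant, which we call $\Delta_0$, has $p$ in place of $p_-+\hat\Lambda_j$. Thus
\begin{equation}\label{gap}
\Delta-\Delta_0=\frac12\E\sum_{0<t\le T}\big(p(t)-p(t-)\big)\big(g(t)-g(t-)\big)^2 .
\end{equation}
When this vanishes, the two statements coincide. The next example, which satisfies all the assumptions of \cite{CLW}, shows that it need not vanish.
\end{remark}

\begin{example}\label{counter}
Take $n=1$, $\sigma=B=1$ and $\tau=T+1$, so that $f=0$ and $G=1$. Let the chain have two states and unit rates, with first jump time $\rho$. Let $r(t)=1$ for $t\le\rho$ and $r(t)=2$ afterwards, and put $R(t)=\int_t^Tr\,\dd s$. For $k=1,2$, the process $\E_te^{kR(t)}$ equals one smooth function of $t$ before $\rho$ and another from $\rho$ on, so its Brownian coefficient is zero. In particular, $\psi(t)=\E_te^{R(t)}>0$ and $\xi=0$, so \eqref{gamma} holds.

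The wealth process $x(t)=S(t)e^{-t}\mathcal E(-W)(t)$ has $u=-x$. By independence, its adjoint is $y(t)=2x(t)e^{t-T}\E_te^{2R(t)}$, whose Brownian coefficient is $-y$. Lemma \ref{orth} gives $x=X$, and hence
\[
p(t)=2e^{t-T}\,\E_te^{2R(t)},\qquad g(t)=\frac{\E_te^{R(t)}}{\E_te^{2R(t)}} .
\]
For $t<T$ we have $R(t)<2(T-t)$ before $\rho$, with equality from $\rho$ on. So on $\{\rho<T\}$, at time $\rho$, the process $p$ jumps strictly up and $g$ jumps strictly down. They have no other jumps, and \eqref{gap} gives $\Delta>\Delta_0$. For $z\ne m$, the left side of \eqref{variance} is strictly increasing in $D<1$. Thus \eqref{frontier} with $\Delta_0$ gives a variance below the true minimum.
\end{example}

\section{Conclusion}

Under Assumptions \ref{market} and \ref{exit}, the mean-variance problem is determined by the projections of the bond and of the constant $1$ on the wealth processes of zero cost. The first gives $X$, and with it $p$ and $g$. The second gives $V$, and with it the feasibility condition and the slope of the frontier. By \eqref{value}, $\Delta$ is the squared distance from $1$ to $\cW$, that is, the least mean square error in hedging a unit payment at the exit time. The argument relies on wealth being scalar and continuous, and we make no claim for matrix Riccati equations or for prices with jumps.

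\end{document}
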